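# On the Weight Enumerator and Minimum Distance of Fixed-Rate Raptor Codes with Structured Neighbor Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analyses of Raptor codes assume that each output symbol adds a uniformly chosen set of intermediate symbols, whereas standardized codes use an arithmetic progression. This paper compares the two rules for binary codes with independent output symbols, a fixed degree distribution of finite support, fixed rates, and a prime intermediate length tending to infinity. For every linear precode followed by a random interleaver, both rules give the same typical growth rate of the weight enumerator function on $[0,1]$. For linear random precodes they give the same maximum likelihood erasure threshold and, up to its boundary, the same region of rates with linear minimum distance. No other rule with the same degree distribution enlarges this region. For these precodes and all but countably many inner rates, the relative minimum distances also coincide when the outer rate is close enough to the boundary. At low rates they can differ.

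## I. Introduction

A Raptor code [1] is the concatenation of a precode with a Luby Transform (LT) code [2]. Each output symbol is the sum of a few intermediate symbols, called its neighbors. When the number of output symbols is fixed, the result is a block code, and its performance under maximum likelihood (ML) decoding is governed by its rank and distance properties.

Lázaro, Paolini, Liva and Bauch [3], [4] computed the average weight enumerator of such codes with a linear random precode. They derived a region of rates in which the minimum distance grows linearly, and conjectured that their results are indicative of the codes used in existing systems. Bounds on the ML error probability followed in [5], [6].

These analyses assume uniformly distributed neighbor sets. The standard [7] instead draws a degree $j$, a start $b$ and a step $a$, and takes the neighbors $b,b+a,\dots,b+(j-1)a$ modulo a prime. Only pairs of neighbors are then uniform. The probability that an output symbol equals one depends on the arithmetic structure of the intermediate word as well as on its weight, so the computation of [3] does not apply.

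The same rule is known as double hashing. It has been compared with uniform hashing for peeling [8] and for matchings [9], [10]. Asymptotically, both are determined by bounded neighborhoods in the graph. To our knowledge, no such principle is available for the binary rank or the weight enumerator. For uniform neighbor sets the rank was determined in [11].

In this paper we treat a class of rules that contains arithmetic progressions. Throughout, the codes are binary, the output symbols are drawn independently, and the degree distribution is fixed and has finite support. The results are as follows.

1. For every linear precode followed by a random interleaver, arithmetic progressions and uniform sets give the same typical growth rate of the weight enumerator function (WEF) on $[0,1]$ (Theorem 1).
2. Among all rules with a given degree distribution, the uniform rule asymptotically maximizes the rank of the LT code. Arithmetic progressions attain the same rank (Theorem 2). For linear random precodes this gives the best possible linear-distance region, up to its boundary, and the best ML erasure threshold (Theorem 3).
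3. For linear random precodes, all but countably many inner rates, and outer rates near the boundary of that region, the two rules give the same relative minimum distance (Theorem 4). This fails at some low rates (Proposition 1).

The proofs draw on several earlier ideas. Revealing a few symbols to remove correlations goes back to [12], and concentration of overlaps in ferromagnetic models was studied in [13]. These results concern uniformly chosen tuples, of which progressions are a vanishing fraction. To reach progressions we use the sampling argument of Katz and Trevisan [14] and small nets of gradients, as in [15]. The two halves of Theorem 2 use adaptive interpolation [16] and a Hopf-type variational bound in the spirit of [17].

Section II fixes the model. Section III treats the WEF, Section IV the rate regions and Section V the minimum distance. Section VI concludes.

## II. Preliminaries

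### A. Ensembles

The precode is a binary linear code of length $h$ and rate $r_{\mathsf o}=k/h$. Its coordinates are permuted by a uniformly random interleaver, and the permuted code is denoted by $\mathcal C$. The *linear random precode* is the kernel of a uniformly random $(h-k)\times h$ matrix, with $0<r_{\mathsf o}<1$ fixed.

The LT code has $n=ch$ output symbols, so its rate is $r_{\mathsf i}=1/c$. We keep $c$ fixed, let $h\to\infty$, and ignore roundings. The degree distribution is $\Omega(x)=\sum_{j=1}^{d_{\max}}\Omega_jx^j$.

A *generator* specifies, for each $h$ and $j$, a law $\nu_j$ on the $j$-subsets of $[h]$. Each output symbol independently draws $j$ from $\Omega$ and $S$ from $\nu_j$, and equals $\sum_{i\in S}v_i$, where $\mathbf v\in\mathcal C$. The sets $S$ are the rows of an $n\times h$ matrix $\mathbf G$.

**Definition 1.** A generator is

- *balanced* if $\nu_j(i\in S)=j/h$ for all $i$ and $j$;
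- *spread* if $\nu_j(i,i'\in S)\le\kappa/h$ for all $j$ and all $i\ne i'$, where $0<\kappa=\kappa(h)\to0$;
- *transitive* if all $\nu_j$ are invariant under a common transitive group of permutations of $[h]$.

Transitive generators are balanced. The *uniform generator* of [3] is transitive and spread. So is the *progression generator*, in which $h$ is prime, $b$ is uniform in $\mathbb Z_h$, $a$ is uniform in $\mathbb Z_h\setminus\{0\}$, and
$$S=\{b,b+a,\dots,b+(j-1)a\}.$$
In both cases a given pair lies in $S$ with probability $j(j-1)/(h(h-1))$. A third example draws $S$ uniformly inside a random cyclic window whose length tends to infinity.

The WEF and the minimum distance of a code in the ensemble are
$$A(z)=\sum_{\mathbf v\in\mathcal C}z^{w_{\mathsf H}(\mathbf{Gv})},\qquad d=\min_{\mathbf v\in\mathcal C\setminus\{\mathbf 0\}}w_{\mathsf H}(\mathbf{Gv}),$$
where $w_{\mathsf H}$ is the Hamming weight and $0^0=1$. Thus $A(0)=|\mathcal C\cap\ker\mathbf G|$, and $d=0$ when the encoder is not injective. We write w.h.p. for "with probability tending to one".

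### B. Factors

Put $\sigma_i=(-1)^{v_i}$ and $\sigma_S=\prod_{i\in S}\sigma_i$. A *factor* $(S,z)$, with $S\neq\emptyset$ and $z\in[0,1]$, takes the value $1$ if $\sigma_S=1$ and the value $z$ otherwise. A *pin* at $i$ is the factor $(\{i\},0)$.

A *system* $X$ consists of $\mathcal C$ and a finite list of factors. Let $Z(X)\ge1$ be the sum over $\mathbf v\in\mathcal C$ of the product of the factors. Let $\langle\cdot\rangle$ be the corresponding weighted average, and put $m_i=m_i(X)=\langle\sigma_i\rangle$. Taking one factor $(S,z)$ for each row of $\mathbf G$ gives $Z=A(z)$.

The parity checks of $\mathcal C$ are themselves factors with $z=0$. The Griffiths–Kelly–Sherman inequalities [18] therefore give
$$\langle\sigma_S\rangle\ge0,\qquad\langle\sigma_S\sigma_T\rangle\ge\langle\sigma_S\rangle\langle\sigma_T\rangle .\tag{1}$$
Put $t=(1-z)/(1+z)$. Adding the factor $(S,z)$ increases $\langle\sigma_T\rangle$ by
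$$t\,\frac{\langle\sigma_S\sigma_T\rangle-\langle\sigma_S\rangle\langle\sigma_T\rangle}{1+t\langle\sigma_S\rangle}\ge0 .\tag{2}$$
It changes $\ln Z$ by $\psi_z(\langle\sigma_S\rangle)$, where
$$\psi_z(y)=\ln\frac{1+z+(1-z)y}{2}.\tag{3}$$
On $[0,1]$ the function $\psi_z$ is nondecreasing and 1-Lipschitz, with values in $[-\ln2,0]$.

We call $X$ a *$K$-system* if the precode is fixed before interleaving and the factors form an independent Poisson process in which each index lies in at most $K$ factors on average. The derivative of $\mathbb E\ln Z$ with respect to the intensity of $(S,z)$ is then $\mathbb E\psi_z(\langle\sigma_S\rangle)$. By (3), replacing $n$ rows by a Poisson number with mean $n$ changes $\ln Z$ by $O(\sqrt n)$ in $L^1$. We pass between the two models without further comment.

**Lemma 1.** Let $X$ and $X+U$ be $K$-systems, where $U$ is an independent, possibly empty, Poisson process of factors. Put $Y=\mathbb E[\ln Z(X+U)\mid X]$. For every $\varepsilon>0$ there is $\gamma=\gamma(\varepsilon,K)>0$ such that $\Pr\{|Y-\mathbb EY|>\varepsilon h\}\le e^{-\gamma h}$ for all $h\ge h_0(\varepsilon,K)$.

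*Proof.* Fix the interleaver. Adding a factor to $X$ changes $Y$ by at most $\ln2$, and the number of factors is Poisson with mean at most $Kh$. A Poisson tail bound and the bounded differences inequality [19] give exponential concentration around the conditional mean.

Now compose the interleaver with a transposition. After deleting the factors that contain one of the two swapped indices, both interleavers give the same $Z$. The conditional mean therefore changes by at most $2K\ln2$. The bounded differences inequality for random permutations [19] completes the proof. ∎

## III. Weight Enumerator of Structured Raptor Code Ensembles

### A. Decoupling the Neighbors of an Output Symbol

Fix $K$ and $\eta\in(0,1]$. For a $K$-system $X$, let $P$ be an independent Poisson process of pins with intensity $\eta$ at every index. Define
$$\Delta(X)=\frac1h\sum_i\big(\mathbb E[m_i(X+P)\mid X]-m_i(X)\big),\qquad\Delta=\mathbb E\Delta(X).$$
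The next lemma shows that when $\Delta$ is small, the neighbors of a new output symbol behave independently.

**Lemma 2.** Fix $j$. Draw $S$, independently of $X$, from a balanced and spread law on $j$-subsets, and list its elements $i_1,\dots,i_j$ in uniformly random order. Given these indices, let $\tilde m_1,\dots,\tilde m_j$ be independent, with $\tilde m_a$ distributed as $m_{i_a}(X)$.

(a) We have
$$\mathbb E\Big|\langle\sigma_S\rangle-\prod_a m_{i_a}\Big|\le2j\Delta+o(1).$$

(b) For every continuous $\Psi:[0,1]^j\to\mathbb R$ and every $\varepsilon>0$ there is $C=C(\Psi,\varepsilon)$ such that
$$\big|\mathbb E\Psi(m_{i_1},\dots,m_{i_j})-\mathbb E\Psi(\tilde m_1,\dots,\tilde m_j)\big|\le\varepsilon+C\Delta+o(1).$$

The $o(1)$ terms are uniform over $K$-systems, and $C$ does not depend on $\eta$.

*Proof.* Each $i_a$ is uniform on $[h]$, by balance.

*Step 1: sampling.* Condition on $i_a=i$, and let $T$ be the tuple formed by some fixed selection of the other coordinates. Any given index occurs in $T$ with probability at most $\kappa/j$. Two independent copies of $T$ thus intersect with probability at most $\kappa$.

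Let $Q\subseteq[h]$ contain each index independently with probability $q$. For a function $w$ with values in $[0,1]$, put
$$\widehat w=q^{-|T|}\,\mathbb E_T\big[w(T)\mathbf 1\{T\subseteq Q\}\big].$$
Disjoint tuples give independent indicators, so
$$\mathbb E_Q\widehat w=\mathbb E_Tw(T),\qquad\operatorname{Var}_Q\widehat w\le\kappa q^{-j}.\tag{4}$$

*Step 2: proof of (a).* Fix $X$, take $T=(i_{a+1},\dots,i_j)$, and let
$$w(T)=\langle\sigma_i\sigma_T\rangle-m_i\langle\sigma_T\rangle\in[0,1].$$
Let $Q$ be the set pinned by $P$, so that $q=1-e^{-\eta}$. If $T\subseteq Q$, the pins enforce the factor $(T,0)$. By (2), $m_i(X+P)-m_i(X)\ge w(T)/2$ for every such $T$. Hence
$$\widehat w\le2\big(m_i(X+P)-m_i(X)\big)\,\widehat 1 .$$
Average over $Q$, $i$ and $X$, and apply (4) to the constant function $1$. This gives $\mathbb Ew(T)\le2\Delta+2(\kappa q^{-j})^{1/2}$. Splitting off $\sigma_{i_1},\sigma_{i_2},\dots$ in turn proves (a).

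*Step 3: simultaneous concentration.* Let $\mathcal U\subseteq[0,1]^h$ be deterministic, with $\ln|\mathcal U|=o(h)$. We claim that for continuous $g$ and $\varepsilon>0$,
$$\mathbb E\max_{u\in\mathcal U}\Big|\frac1h\sum_iu_i\big(g(m_i)-\mathbb Eg(m_i)\big)\Big|\le\varepsilon+C(g,\varepsilon)\Delta+o(1).\tag{5}$$

First let $g=\psi_y$ with $y\in[0,1]$. Let $U_s$ be a Poisson process of factors $(\{i\},y)$ with intensities $s\eta u_i$. Then
$$Y_u:=\frac{\mathbb E[\ln Z(X+U_1)\mid X]-\ln Z(X)}{\eta h}=\int_0^1\frac1h\sum_iu_i\,\mathbb E\big[g(m_i(X+U_s))\mid X\big]\,ds .$$
Couple $U_s$ with $P$ so that all its factors sit on pinned indices. By (2),
$$m_i(X)\le m_i(X+U_s)\le m_i(X+P).$$
Consequently, for all $u$ at once,
$$0\le Y_u-\frac1h\sum_iu_i\,g(m_i)\le\Delta(X).$$
The variables $Y_u$ are bounded, so Lemma 1 and a union bound give $\mathbb E\max_u|Y_u-\mathbb EY_u|=o(1)$. The left side of (5) is therefore at most $2\Delta+o(1)$.

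The constants and the functions $\psi_y$ span a dense subspace of $C[0,1]$. Indeed, a signed measure annihilating them annihilates $x\mapsto\ln(1+tx)$ for all $t\in[0,1]$, so all its moments vanish. This proves (5) in general.

*Step 4: a small net.* Fix $a$. For functions $f_b:[h]\to[0,1]$, $b\ne a$, define
$$D_f(i)=\mathbb E\Big[\prod_{b\ne a}f_b(i_b)\,\Big|\,i_a=i\Big].$$
Round the $f_b$ down to multiples of $\varepsilon/j$, which changes $D_f$ by at most $\varepsilon$. Apply (4), with $q=\kappa^{1/(2j)}$, to the product of the rounded functions. By Markov's inequality there is a set $Q$ with $|Q|\le3qh$ for which the estimates $\widehat w$ have average error at most $3\kappa^{1/4}$ over $i$. Truncating them to $[0,1]$ does not increase the error.

The vector of truncated estimates is determined by $Q$ and by the rounded values on $Q$. Since $q\to0$, there are only $e^{o(h)}$ such vectors. They form a deterministic family $\mathcal U$ that approximates every $D_f$ with average error at most $\varepsilon+o(1)$.

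*Step 5: proof of (b).* By polynomial approximation it suffices to take $\Psi=\prod_ag_a$, where each $g_a$ is a power of the $a$-th variable. Replace the functions $i\mapsto g_a(m_i)$ by $i\mapsto\mathbb Eg_a(m_i)$, one at a time. For fixed $X$, each replacement changes the average over $S$ by
$$\frac1h\sum_i\big(g_a(m_i)-\mathbb Eg_a(m_i)\big)D_f(i),$$
for some $f$ depending on $X$. Approximate $D_f$ by an element of $\mathcal U$ and apply (5). ∎

### B. Growth Rate of the Weight Enumerator Function

Fix any sequence of linear precodes. Let $a_h(z)=h^{-1}\mathbb E\ln A(z)$, computed with the uniform generator.

**Theorem 1.** For every transitive and spread generator, in particular for the progression generator,
$$\sup_{z\in[0,1]}\Big|\frac1h\ln A(z)-a_h(z)\Big|\longrightarrow0\quad\text{in probability.}$$

*Proof.* Fix $z$. For $s,\theta\in[0,1]$, consider the system with

- a Poisson number, of mean $sn$, of factors $(S,z)$ from the given generator;
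- a Poisson number, of mean $(1-s)n$, of such factors from the uniform generator;
- pins of intensity $\theta$ at every index.

This is a $K$-system with $K=c\Omega'(1)+1$. Put $L(s,\theta)=h^{-1}\mathbb E\ln Z$. If $S_j\sim\nu_j$ and $S'_j$ is a uniform $j$-subset, then
$$\partial_sL=c\sum_j\Omega_j\big(\mathbb E\psi_z(\langle\sigma_{S_j}\rangle)-\mathbb E\psi_z(\langle\sigma_{S'_j}\rangle)\big).$$

The law of the system is invariant under a transitive group, so all $m_i$ have the same law. Lemma 2 therefore compares both expectations with the same number $\mathbb E\psi_z(\tilde m_1\cdots\tilde m_j)$. For every $\varepsilon>0$ we obtain
$$|\partial_sL|\le\varepsilon+C\Delta(s,\theta)+o(1),$$
with $C$ independent of $\eta$, $s$ and $\theta$.

Write $\mu(s,\theta)=\mathbb Em_1\in[0,1]$. Then $\Delta(s,\theta)=\mu(s,\theta+\eta)-\mu(s,\theta)$, and so
$$\int_0^\Theta\Delta(s,\theta)\,d\theta\le\eta\qquad(0<\Theta\le1).\tag{6}$$
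By (3), the pins change $L$ by at most $\theta\ln2$. Averaging over $\theta\in[0,\Theta]$ gives
$$|L(1,0)-L(0,0)|\le2\Theta\ln2+\varepsilon+C\eta/\Theta+o(1).$$
Let $h\to\infty$, then $\eta\to0$, and finally $\varepsilon,\Theta\to0$. With Lemma 1, this proves convergence for each $z$. The convergence is uniform because $0\le\partial_z\psi_z\le1$, which makes $h^{-1}\ln A(z)$ a $c$-Lipschitz function of $z$. ∎

At $z=0$ the theorem says that the number of information bits left undetermined by ML erasure decoding is the same for all these generators, up to $o(h)$. It also transfers linear-distance thresholds.

**Corollary 1.** Let $\Omega_1>0$, and let the precodes have minimum distance at least $\delta_0h$ with $\delta_0>0$. Suppose that for one transitive and spread generator, the encoder of inner rate $r_{\mathsf i}$ is injective with probability bounded away from zero. Then for every transitive and spread generator and every smaller inner rate, there is $\delta>0$ such that $d\ge\delta n$ w.h.p.

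*Proof.* By Theorem 1, the first $n_1=h/r_{\mathsf i}$ rows annihilate only $2^{o(h)}$ words of $\mathcal C$, w.h.p. Thus at most $2^{o(h)}\sum_{w\le\delta n}\binom{n_1}{w}$ words have weight at most $\delta n$ on these rows.

For each nonzero such word, each of the other $n-n_1$ rows independently outputs a one with probability at least $\Omega_1\delta_0$. For small $\delta$, Hoeffding's inequality and a union bound exclude all these words. ∎

## IV. Rate Regions

We now drop transitivity and ask which generators are best. Define
$$\Phi(c)=\max_{0\le x\le1}\Big\{x(1-\ln x)-c\big(1-\Omega(1-x)\big)\Big\}.\tag{7}$$

**Theorem 2.** For every generator and every $\varepsilon>0$, w.h.p.
$$\dim\ker\mathbf G\ge(\Phi(c)-\varepsilon)h .$$
If the generator is balanced and spread, then $h^{-1}\dim\ker\mathbf G\to\Phi(c)$ in probability.

For the uniform generator, the limit is a form of the rank formula of [11]. The proof below does not use that formula.

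*Proof.* Take $\mathcal C=\mathbb F_2^h$ and $z=0$. Use a Poisson number of rows with mean $sn$, and pins with intensities $\boldsymbol\theta\in[0,\infty)^h$. Let $N(s,\boldsymbol\theta)$ be the expected dimension of the solution space.

Here $m_i=1$ if $v_i=0$ in every solution, in which case we call $i$ *frozen*, and $m_i=0$ otherwise. Put $f_i(s,\boldsymbol\theta)=\mathbb Em_i$. These functions are smooth and nondecreasing in all arguments. If $S$ is a new row, then
$$\partial_{\theta_i}N=-(1-f_i),\qquad\partial_sN=-n\big(1-\mathbb E\langle\sigma_S\rangle\big).\tag{8}$$
By bounded differences, it suffices to estimate $N(1,\mathbf 0)$.

*Lower bound.* Fix $x\in(0,1]$ and put
$$V(s)=\min_{\boldsymbol\theta\ge\mathbf 0}\Big\{N(s,\boldsymbol\theta)+x\sum_i\theta_i\Big\}.$$
The minimum is attained, and $V$ is Lipschitz. At a minimizer all partial derivatives of the bracket are nonnegative, so $f_i\ge1-x$ for all $i$.

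The events "$i$ is frozen" are increasing in the independent Poisson variables. Harris's inequality [20] then shows that every fixed $S$ is entirely frozen with probability at least $(1-x)^{|S|}$. Hence $\mathbb E\langle\sigma_S\rangle\ge\Omega(1-x)$ at a minimizer.

Wherever $V$ is differentiable, $V'$ equals $\partial_sN$ at a minimizer. Also $V(0)=h\min_{\theta\ge0}(e^{-\theta}+x\theta)=hx(1-\ln x)$. Therefore
$$N(1,\mathbf 0)\ge V(1)\ge hx(1-\ln x)-n\big(1-\Omega(1-x)\big).$$

*Upper bound.* We remove the rows gradually while adding pins. For $\theta_0\in[0,\Theta]$, with $\Theta\le1$, solve
$$\theta_i'(s)=c\,\Omega'\big(f_i(1-s,\boldsymbol\theta(s))\big),\qquad\theta_i(0)=\theta_0,\qquad 0\le s\le1.$$
Along the solution we have $K$-systems with $K=2c\Omega'(1)+1$.

The right side is nondecreasing in every coordinate of $\boldsymbol\theta$. By the comparison principle for such equations, raising $\theta_0$ by $\eta$ raises every $\theta_i(s)$ by at least $\eta$. Thus $\Delta$ at time $s$ is at most the resulting increase of $h^{-1}\sum_if_i$. As in (6), the average of $\Delta$ over $\theta_0$ is at most $\eta/\Theta$.

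For $S\sim\nu_j$, balance and the arithmetic–geometric mean inequality give
$$\mathbb E\prod_{i\in S}f_i\le\frac1h\sum_if_i^j .$$
Combining this with Lemma 2 and (8), we get
$$\frac{d}{ds}N(1-s,\boldsymbol\theta(s))\ge c\sum_i\big[1-\Omega(f_i)-(1-f_i)\Omega'(f_i)\big]-h\big(\varepsilon+C\Delta+o(1)\big).$$

Put $R_i=c\int_0^1\Omega'(f_i)\,ds$ and $x_i=e^{-R_i}$. At $s=1$ no rows remain, so $N\le\sum_ix_i$ there. Since $\Omega$ is convex,
$$1-\Omega(f_i)-(1-f_i)\Omega'(f_i)\ge1-\Omega(1-x_i)-x_i\Omega'(f_i).$$
After integration over $s$, index $i$ therefore contributes to the upper bound at most
$$x_i+x_iR_i-c\big(1-\Omega(1-x_i)\big)\le\Phi(c).$$
The initial pins change $N$ by at most $\Theta h$. Averaging over $\theta_0$ gives
$$N(1,\mathbf 0)/h\le\Phi(c)+\Theta+\varepsilon+C\eta/\Theta+o(1).$$
We conclude as in Theorem 1. ∎

**Definition 2.** The *optimal rate region* of $\Omega$ is
$$\mathscr Q=\{(r_{\mathsf i},r_{\mathsf o}):1-r_{\mathsf o}>\Phi(1/r_{\mathsf i})\}.$$

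**Theorem 3.** Let the precode be linear random, and let $\mathsf H_{\mathsf b}$ be the binary entropy function.

(a) If $1-r_{\mathsf o}<\Phi(c)$, then $d=0$ w.h.p. for every generator.

(b) Let $(r_{\mathsf i},r_{\mathsf o})\in\mathscr Q$ and let the generator be balanced and spread. Then $d>\delta n$ w.h.p. for every $\delta\in(0,1/2)$ with $\mathsf H_{\mathsf b}(\delta)<r_{\mathsf i}(1-r_{\mathsf o}-\Phi(c))$.

*Proof.* For (a), we have $\dim(\mathcal C\cap\ker\mathbf G)\ge\dim\ker\mathbf G-(h-k)$. By Theorem 2, the right side is w.h.p. at least a positive multiple of $h$.

For (b), at most $2^{n\mathsf H_{\mathsf b}(\delta)}|\ker\mathbf G|$ words satisfy $w_{\mathsf H}(\mathbf{Gv})\le\delta n$. Each nonzero word lies in $\mathcal C$ with probability $2^{-(h-k)}$. Theorem 2 and a union bound complete the proof. ∎

An erasure channel with erasure probability $p$ replaces $c$ by $(1-p)c$. Hence ML decoding succeeds w.h.p. for balanced and spread generators when $1-r_{\mathsf o}>\Phi((1-p)c)$. It fails w.h.p. for every generator when the strict inequality is reversed.

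The condition defining the region of [3] says that, for the uniform generator, $\lim h^{-1}\log_2\mathbb E|\ker\mathbf G|<1-r_{\mathsf o}$. By Markov's inequality this limit is at least $\Phi(c)$. The region of [3] is thus contained in $\mathscr Q$, and all its rate pairs give linear distance with the progression generator as well.

## V. Minimum Distance

The WEF determines only the concave envelope of the weight spectrum. To recover the minimum distance from it, we need its growth rate to be differentiable.

Call $c$ *regular* if the maximum in (7) is attained at a single point $x_*$, and $c\,x_*\Omega''(1-x_*)<1$. Every maximizer is positive and satisfies
$$x=e^{-c\Omega'(1-x)},\qquad c\,x\,\Omega''(1-x)\le1 .\tag{9}$$
This includes $x=1$, which can be a maximizer only if $\Omega_1=0$.

All but countably many $c$ are regular. Two distinct maximizers give a kink of the convex function $\Phi$. Equality in the second part of (9) at some $x<1$ makes $c$ a critical value of the nonconstant analytic function $-\ln x/\Omega'(1-x)$. Equality at $x=1$ holds for at most one $c$.

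**Lemma 3.** Let $c$ be regular and $\mathcal C=\mathbb F_2^h$. There is $z_0\in(0,1)$ such that $a_h$ converges on $[0,z_0]$ to a continuously differentiable function $F$, with $F(0)=\Phi(c)\ln2$ and $F'>0$.

*Proof.* Use the Poisson model with the uniform generator and pins of intensity $\theta>0$. Let $\pi_h(z,\theta)$ be the law of $m_1$, and put $\alpha=1-x_*$. Let $\mathcal N_\varepsilon$ be the set of laws on $[0,1]$ with mean at most $\alpha+\varepsilon$ and second moment at least $\alpha-\varepsilon$. This set is compact and convex, and it shrinks to the Bernoulli$(\alpha)$ law as $\varepsilon\to0$.

*Step 1: for small $z$ and $\theta$, all limit points of $\pi_h(z,\theta)$ lie in $\mathcal N_\varepsilon$.* Pins are rows of degree one. By Theorem 2, with $c'h$ rows and $z=0$, the normalized dimension tends to
$$\max_x\big\{x(1-\ln x)-\theta x-c'(1-\Omega(1-x))\big\}.$$
The expected dimension is convex in $\theta$. By (8), every limit point of the probability of not being frozen lies in the convex hull of the maximizers. It is therefore close to $x_*$ when $(c',\theta)$ is close to $(c,0)$.

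For $z>0$, write each row factor as $z+(1-z)\mathbf 1\{\sigma_S=1\}$ and expand the product. This represents $m_1$ as the probability that index $1$ is frozen by the pins and a random subset of the rows. Adding a row at most halves the number of solutions, so each row is retained with conditional probability at least $t=(1-z)/(1+z)$. The subset thus dominates an independent thinning, and $\mathbb Em_1$ is at least the freezing probability at $c'=tc$.

Moreover $m_1\le I$, where $I$ indicates that index $1$ is frozen at $z=0$. This also gives $m_1^2\ge2m_1-I$. These three bounds prove the claim.

*Step 2: a fixed-point equation with at most one solution.* Let $u*u'=(u+u')/(1+uu')$. For a law $\pi$, let $M_l$ denote a product of $l$ independent samples from $\pi$. Define $\mathcal T_{z,\theta}\pi$ as the law of the $*$-sum of the following independent terms:

- a Poisson$(\theta)$ number of ones;
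- for each $j$, a Poisson$(cj\Omega_j)$ number of copies of $tM_{j-1}$.

The empty sum is $0$. The map $(z,\theta,\pi)\mapsto\mathcal T_{z,\theta}\pi$ is continuous.

Take $\pi,\pi'\in\mathcal N_\varepsilon$, put $\pi_s=(1-s)\pi+s\pi'$, and let $\xi_s\sim\mathcal T_{z,\theta}\pi_s$. For a 1-Lipschitz $g$, differentiating the Poisson intensities gives
$$\frac d{ds}\mathbb Eg(\xi_s)=c\sum_{j\ge2}j(j-1)\Omega_j\,\mathbb E\int g\big(\xi_s*(tyM_{j-2})\big)\,(\pi'-\pi)(dy),$$
where $M_{j-2}$ is formed independently from $\pi_s$. The integrand is Lipschitz in $y$ with constant $(1-\xi_s^2)M_{j-2}$. So $\mathcal T_{z,\theta}$ multiplies the Wasserstein distance between $\pi$ and $\pi'$ by at most
$$c\,\Omega''(\alpha+\varepsilon)\sup_s\mathbb E(1-\xi_s^2).$$
By (9), this tends uniformly to $c\,x_*\Omega''(1-x_*)<1$ as $\varepsilon,z,\theta\to0$.

Fix a small $\varepsilon<x_*$. For all small $z$ and $\theta$, there is then at most one fixed point in $\mathcal N_\varepsilon$.

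*Step 3: convergence.* Fix a small $z$. The moments of $\pi_h(z,\theta)$ are nondecreasing in $\theta$. By Helly's theorem, any subsequence has a further subsequence along which $\pi_h(z,\theta)\to\pi(\theta)$ for every $\theta$. Take a small $\theta>0$ at which the mean of $\pi(\theta)$ is continuous. There $\lim_{\eta\to0}\lim_h\Delta=0$.

Delete index $1$ and its factors, and call the remaining system $X'$. The deleted rows are sets $\{1\}\cup T_b$, with a Poisson$(cj\Omega_j)$ number of degree $j$. The $T_b$ are uniform and w.h.p. disjoint.

The value $m_2(X)$ lies between $m_2(X')$ and the value obtained from $X'$ by pinning all the $T_b$. A bounded number of extra uniform pins changes the law of $X'$ by $o(1)$ in total variation. Hence $X'$ has the same limiting laws as $X$, and the same limit of $\Delta$.

If index $1$ is not pinned, then
$$m_1=\frac{B_+-B_-}{B_++B_-},\qquad B_\pm=\Big\langle\prod_b(1\pm t\sigma_{T_b})\Big\rangle_{X'} .$$
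Here $B_+\ge1$ by (1), and $B_-\ge0$. Expand the products and apply Lemma 2 to uniform tuples. This gives $\pi(\theta)=\mathcal T_{z,\theta}\pi(\theta)$.

By compactness and Step 2, a unique fixed point $\pi_{z,\theta}\in\mathcal N_\varepsilon$ exists for all small $z,\theta\ge0$, and it is continuous in $(z,\theta)$. Monotonicity in $\theta$ now shows that $\pi_h(z,\theta)\to\pi_{z,\theta}$ for every small $\theta>0$, along the whole sequence.

*Step 4: integration.* By (3) and the Poisson property,
$$h^{-1}\partial_z\mathbb E\ln Z=c\,\mathbb E\big[(\partial_z\psi_z)(\langle\sigma_S\rangle)\big]$$
for a new row $S$. Apply Lemma 2, integrate in $z$, and let $\theta\to0$. With Theorem 2 at $z=0$, this gives $a_h\to F$, where $F(0)=\Phi(c)\ln2$ and
$$F'(z)=c\sum_j\Omega_j\,\mathbb E\,\frac{1-M_j}{1+z+(1-z)M_j}.$$
Here $M_j$ is formed from $\pi_{z,0}$. The expression is continuous, and it is positive because $\alpha+\varepsilon<1$. ∎

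**Theorem 4.** Let $c=1/r_{\mathsf i}$ be regular and let the precode be linear random. There is $\rho=\rho(c,\Omega)>0$ with the following property. If
$$\Phi(c)<1-r_{\mathsf o}<\Phi(c)+\rho,$$
then $d/n$ converges in probability to a positive constant, which is the same for all transitive and spread generators.

*Proof.* Let $W(z)=\sum_{\mathbf v\in\mathbb F_2^h}z^{w_{\mathsf H}(\mathbf{Gv})}$. By Theorem 1 and Lemma 3, $h^{-1}\ln W\to F$ in probability on $[0,z_0]$, for each such generator. Put
$$\omega(z)=zF'(z)/c,\qquad E(z)=F(z)-c\,\omega(z)\ln z .$$
Since $F$ is convex in $\ln z$, the continuous function $\omega$ is nondecreasing, and
$$dE=c\ln(1/z)\,d\omega.\tag{10}$$
Also $E(0^+)=\Phi(c)\ln2<E(z_0)$. Take $\rho=E(z_0)/\ln2-\Phi(c)$, and choose $z\in(0,z_0)$ with $E(z)=(1-r_{\mathsf o})\ln2$. We show that $d/n\to\omega(z)$.

Let $\omega'<\omega(z)$. At most $W(z)z^{-\omega'n}$ words have output weight at most $\omega'n$. W.h.p. this number is exponentially smaller than $2^{h-k}$, so no such nonzero word lies in $\mathcal C$.

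Conversely, take $z'\in(z,z_0)$ with $E(z')>E(z)$. As $F$ is differentiable at $z'$, Chernoff's bound shows that words of output weight $(\omega(z')+o(1))n$ carry almost all of $W(z')$. There are therefore $e^{hE(z')+o(h)}$ such words, exponentially more than $2^{h-k}$.

For distinct nonzero words, the events $\mathbf v\in\mathcal C$ are pairwise independent. By Chebyshev's inequality, w.h.p. one of these words lies in $\mathcal C$. Finally, let $E(z')$ decrease to $E(z)$. By (10), $\omega(z')\to\omega(z)$. ∎

Theorem 4 cannot be extended to the whole of $\mathscr Q$.

**Proposition 1.** Let $\Omega(x)=x^j$ with $j\ge5$, and let the precode be linear random. If $r_{\mathsf o}$ is small enough, and $r_{\mathsf i}$ is small enough in terms of $r_{\mathsf o}$, then w.h.p. the relative minimum distance with the progression generator is smaller by a positive constant than with the uniform generator.

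*Proof.* The words of $\mathcal C$ that vanish on an interval of length $k-\lceil\sqrt h\rceil$ form a subcode of dimension at least $\sqrt h$. A random progression lies in this interval with probability at least $r_{\mathsf o}^2/(j-1)-o(1)$. Averaging the output weight over the subcode gives, w.h.p.,
$$\frac dn\le\frac12-\frac{r_{\mathsf o}^2}{2(j-1)}+o(1).$$

Now take the uniform generator. W.h.p. the precode has dimension $k$. By Hoeffding's inequality and a union bound, the relative weights $\lambda$ of its nonzero words satisfy $(1-2\lambda)^2\le2r_{\mathsf o}\ln2+o(1)$. Each output symbol of such a word equals one with probability $(1-(1-2\lambda)^j)/2+o(1)$. The same two bounds then give, w.h.p.,
$$\frac dn\ge\frac12-\frac{(2r_{\mathsf o}\ln2)^{j/2}}2-\sqrt{\frac{r_{\mathsf i}r_{\mathsf o}\ln2}{2}}-o(1).$$
Since $j/2>2$, the lower bound exceeds the upper bound at the stated rates. ∎

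## VI. Conclusions

We have compared binary fixed-rate Raptor codes built on arithmetic progressions with those built on uniform neighbor sets. With any randomly interleaved linear precode, their WEFs have the same typical growth rate on $[0,1]$. With a linear random precode they share the ML erasure threshold and the linear-distance region, and no generator with independent output symbols and the same degree distribution does better. For regular inner rates their relative distances agree near the boundary of that region, while at low rates they may differ. This confirms the conjecture of [3] for the neighbor rule of the standards in these respects, and shows that it has limits.

The analysis takes the degree, start and step to be truly random and the intermediate length to be prime. The standards use a fixed pseudorandom sequence and no interleaver, and that setting is not covered. The exact minimum distance with progressions outside the range of Theorem 4 also remains open.
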